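# The Limits of Forecast Confidence Intervals in Machine Learning Asset Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network forecast of one stock's expected return can have a confidence interval of width $T^{-1/2}$. Portfolio choice needs intervals that hold for many stocks at once, or for stocks picked by their characteristics. We find the optimal order of such intervals when coverage is required uniformly over a network class. The setting is a Gaussian factor panel with autoregressive characteristics and polynomially many stocks $N\ge T$. The networks have growing width and input dimension, and $p\le T^{1-a}$ first-layer weights for some fixed $a>0$. Let $r=\sqrt{p\log T/T}$. Intervals for all stocks need width of order $r$, which is $\sqrt p$ times the Bonferroni width. Intervals for all equally weighted $K$-stock portfolios need $T^{-1/2}+r/\sqrt K$. A single characteristic-sorted portfolio needs $T^{-1/2}+r/K$, provided that $p\log T=o(\sqrt T)$ and the number of neurons lies between $T^a$ and the input dimension. The lower bounds apply to every method, even when all true expected returns are zero.

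## 1 Introduction

An asset manager who forecasts returns with a neural network, as in Gu, Kelly and Xiu (2020), seldom cares about one stock named in advance. She scans the cross-section, sorts it, and holds a small part of it. Her measure of uncertainty has to survive these steps.

Liao, Ma, Neuhierl and Schilling (2025, henceforth LMNS) develop forecast confidence intervals (FCIs) for pooled neural network forecasts. In their theory the forecast error comes from the factor shocks. It has order $T^{-1/2}$, and the size of the network drops out of it. Their theorems treat one portfolio at a time, but their applications go further. They combine stock-level FCIs into a box, suggest a Bonferroni correction, and obtain a Lasso portfolio for an uncertainty-averse investor. They also study portfolios of top-ranked stocks.

This paper determines how far root-$T$ intervals extend in these directions. We work in a Gaussian version of their model, with $N\ge T$ polynomial in $T$. The networks have $m\to\infty$ neurons, $d\ge\log^4T$ inputs and $p=md\le T^{1-a}$ first-layer weights. Throughout this regime, any one stock has a root-$T$ normal approximation. Nevertheless the size of the network returns, through
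$$r=\sqrt{p\log T/T}.$$

| Coverage is required for | Optimal order of the width |
|---|---|
| all $N$ stocks at once (Theorem 1) | $r$ |
| all equally weighted $K$-stock portfolios at once (Theorem 2) | $T^{-1/2}+r/\sqrt K$ |
| the one portfolio of the top $K$ stocks on a characteristic (Theorem 3) | $T^{-1/2}+r/K$ |

The lower bound in the last row also assumes $T^a\le m\le d$ and $p\log T=o(\sqrt T)$. The latter is the growth condition of LMNS.

The first row rules out any repair of the Bonferroni box through a better standard error or bootstrap. The last row shows that the difficulty arises without multiple testing. A single sorted portfolio admits a root-$T$ interval only if it holds on the order of $\sqrt{p\log T}$ stocks.

The terms involving $r$ must be paid at every baseline model, however simple. They remain if the loadings and factor shocks are revealed to the investor. The proofs use only one-hidden-layer networks with bounded weights.

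The results also bear on shrinkage. A valid box charges almost every stock an uncertainty discount of order $r$, which diversification does not reduce. A better confidence set adds an $\ell_2$ penalty to the $\ell_1$ penalty of LMNS. Finally, LMNS ask about FCIs for overparameterized models. For simultaneous intervals we obtain a negative answer: if $p\ge T$, they cannot shrink at any polynomial rate.

### Related Literature

Barendse and Cheng (2026) and Quaini (2026) develop debiased inference for Sharpe ratios and forecast risks after machine learning. Cattaneo, Crump, Farrell and Schaumburg (2020) treat portfolio sorts as nonparametric estimators under smoothness conditions. Our targets are the conditional expected returns of today's stocks under a network model. We know of no earlier sharp widths for the three problems above.

ReLU networks can hide spikes, and this obstructs learning in the uniform norm (Berner, Grohs and Voigtlaender, 2022; Dong and Ma, 2023). Liang, Qiao, Wang and Parhi (2025) use rarely active neurons in a minimax lower bound. A spike that the training sample misses is of no use here, because today's stocks would miss it too. Our perturbations are observed on the order of $T$ times or more, and must still go undetected. The preprint *Adaptive deep credible sets* (2026, Theorem D.2) uses an undetectable mixture of networks to bound the diameter of confidence sets for an entire function.

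Several of our tools are borrowed. Passing from testing to interval length follows Low (1997). Barber (2020) gives lower bounds for a conditional mean at a random test point. The second-moment method for mixtures is classical (Ingster and Suslina, 2003). Hiding a direction by matching moments is in the spirit of Diakonikolas, Kane and Stewart (2017). The fall in effective sample size from $NT$ to $T$ parallels covariate shift (Ma, Pathak and Wainwright, 2023). Proposition 1 is a standard least squares bound of the kind known for repeated measurements (Cai and Yuan, 2011; Yan, Yao and Zhou, 2023). Our sorted forecast uses cross-fitting (Chernozhukov et al., 2018). The main contribution is the three lower bounds, which match the upper bounds including the logarithm.

## 2 Optimal Forecast Confidence Intervals

### 2.1 The Model

Excess returns follow the conditional factor model
$$y_{i,t}=g(x_{i,t-1})+\beta(x_{i,t-1})'v_t+u_{i,t},\qquad i\le N,\quad 1\le t\le T.$$
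The factor shocks $v_t$ and idiosyncratic shocks $u_{i,t}$ are standard normal. The $d$ characteristics follow stationary Gaussian autoregressions, as in the simulations of LMNS before ranking. We observe returns and characteristics up to date $T$. The targets are
$$\mu_i=g(x_{i,T}),\qquad \mu_S=\frac1{|S|}\sum_{i\in S}\mu_i .$$

Let $\mathcal H$ consist of the networks
$$x\mapsto\sum_{j=1}^m a_j(\theta_j'x-t_j)_+,\qquad |a_j|\le1,\quad\|\theta_j\|_2\le1,\quad|t_j|\le\log T,$$
with output clipped to $[-1,1]$. Put $p=md$. Appendix A.1 lists the sampling conditions (Assumption 1) and growth conditions (Assumption 2).

For the lower bounds, fix any baseline $g_0$ and any loadings $\beta$, and let $P_0$ be the resulting law. Fix $\alpha\in(0,1)$. A procedure is **honest** if its coverage statement holds with probability at least $1-\alpha-o(1)$, uniformly over $g\in g_0+\mathcal H$. Thus it must allow for $m$ neurons beyond the baseline. It may be randomized and may use $g_0$ and $\beta$.

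For the upper bounds, $g$ and the loadings are unknown members of a bounded class $\mathcal G$ with entropy $O(p\log T)$ (Assumption 3). All upper bounds are uniform over this class. Both kinds of bound apply whenever $g_0+\mathcal H\subset\mathcal G$, for example when $\mathcal G=\mathcal H+\mathcal H$ and $g_0\in\mathcal H$.

### 2.2 The Intuition of the Lower Bounds

Let $\ell=\lceil\log^2T\rceil$. Let $\widehat g$ be the pooled least squares fit on dates $1,\dots,T-\ell$, defined in Appendix A.1. Write $\widehat\mu_i=\widehat g(x_{i,T})$, and let $\bar v$ be the mean factor shock over those dates.

**Proposition 1.** *Under Assumptions 1–3,*
$$\widehat\mu_i-\mu_i=\beta(x_{i,T})'\bar v+\Delta_i,\qquad\sum_{i\in J}\Delta_i^2=O_P\big(r^2|J|/N\big)$$
*for every nonrandom set $J$ of stocks.*

*Proof.* See Appendix A.3.5.

For one stock, $\Delta_i=O_P(r/\sqrt N)=o_P(T^{-1/2})$. This is the phenomenon described by LMNS: only the factor shocks matter. But the proposition allows the total error $r^2$ to sit on a few stocks.

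A heuristic count suggests that this cannot be avoided. A region of characteristic space with probability $k/N$ contains about $k$ of today's stocks and $kT$ past observations. Changing $g$ by $h$ on that region puts about $kTh^2$ units of information into the data. A network can choose among $\exp(cp\log T)$ substantially different regions. A change of size $h\approx r/\sqrt k$ should therefore be invisible.

Bounded $k$ gives the first row of the table, and $k\approx K$ gives the second. For the third, we place the region where the top-ranked stock is likely to be. That stock carries weight $1/K$ in the portfolio.

### 2.3 Main Results

Below, $\eta\in(0,1)$ is arbitrary and fixed. The constants $c>0$ and $C$ depend only on $\eta$, $\alpha$ and the constants in the assumptions. The integers $R$ and $K$ may vary with $T$.

#### 2.3.1 Many Stocks

**Theorem 1.** *Suppose Assumptions 1 and 2 hold.*

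*(i) Let $\underline\mu_i\in[-\infty,\infty)$ be honest for the statement "$\underline\mu_i\le\mu_i$ for all $i$". Let $N\log^2T/p\le R\le N$. With $P_0$-probability at least $1-\alpha-\eta-o(1)$, fewer than $R$ stocks satisfy*
$$\underline\mu_i>\mu_i-c\,r\sqrt{R/N}.$$

*(ii) If Assumption 3 also holds, then for any $R$ stocks named in advance, the intervals $\widehat\mu_i\pm C(T^{-1/2}+r\sqrt{R/N})$ have joint coverage at least $1-\alpha-o(1)$.*

*Proof.* See Appendices A.3.2 and A.3.5.

Part (i) lets the procedure use the data to decide which stocks receive narrow intervals. Even so, all but an arbitrarily small fraction of the lower endpoints lie a distance of order $r$ below the truth.

**Corollary 1.** *Suppose Assumption 1 holds.*

*(i) Under Assumption 2, suppose that $\max_i(\mu_i-\underline\mu_i)_+=o_{P_0}(r)$. Then the infimum over $g_0+\mathcal H$ of the joint coverage tends to zero. This includes endpoints at the Bonferroni distance $O_{P_0}(\sqrt{\log N/T})$.*

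*(ii) Replace $p\le T^{1-a}$ in Assumption 2 by $p\ge T$, and fix $\varepsilon\in(0,1)$. For honest bounds, with $P_0$-probability at least $1-\alpha-\eta-o(1)$, fewer than $\varepsilon N$ stocks satisfy $\underline\mu_i>\mu_i-T^{-\varepsilon}$.*

*Proof.* See Appendix A.3.2.

#### 2.3.2 Many Portfolios

**Theorem 2.** *Suppose Assumptions 1 and 2 hold.*

*(i) Let $1\le K\le p\log T$. Let $\underline\mu_S$ be honest for the statement "$\underline\mu_S\le\mu_S$ for all $S$ with $|S|=K$". With $P_0$-probability at least $1-\alpha-\eta-o(1)$,*
$$\max_{|S|=K}\,(\mu_S-\underline\mu_S)\ge c\,r/\sqrt K.$$

*(ii) If Assumption 3 also holds, then with probability at least $1-\alpha-o(1)$,*
$$|w'(\widehat\mu-\mu)|\le CT^{-1/2}\|w\|_1+Cr\|w\|_2\qquad\text{for all }w\in\mathbb R^N.\tag{2.1}$$

*Proof.* See Appendices A.3.3 and A.3.5.

Any confidence set for $\mu$ yields bounds $\underline\mu_S$ by minimization. Part (i) therefore applies to confidence sets of every shape.

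#### 2.3.3 One Sorted Portfolio

Let $1\le K<N$. Let $S$ be the $K$ stocks with the largest first characteristic at date $T$, and put $z=\mu_S$. We forecast $z$ as follows.

**Step 1.** Set $T_1=\lfloor T/2\rfloor-\ell$, $I_1=\{1,\dots,T_1\}$ and $I_2=I_1+T_1+\ell$. Let $s_*$ be the $(K+1)$-th largest first characteristic at date $T$.

**Step 2.** Fit $\widehat g_{I_1}$ on the dates $I_1$, and average its forecasts over $S$.

**Step 3.** Add the mean of $y_{i,t}-\widehat g_{I_1}(x_{i,t-1})$ over all pairs $(i,t)$ such that $t\in I_2$ and the first coordinate of $x_{i,t-1}$ exceeds $s_*$. An empty mean is zero.

**Step 4.** Repeat with $I_1$ and $I_2$ exchanged. Let $\widetilde z$ be the average of the two results.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold.*

*(i) Suppose also that $T^a\le m\le d$ and $p\log T=o(\sqrt T)$. Let $[\underline z,\overline z]$ be an honest interval for $z$. With $P_0$-probability at least $1-\alpha-\eta-o(1)$,*
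$$\max\{z-\underline z,\ \overline z-z\}\ge c\,r/K.$$

*(ii) Under Assumption 3, and without the extra conditions in (i),*
$$\widetilde z-z=\beta_S'\bar v_{I_1\cup I_2}+O_P\big(r/K+(KT)^{-1/2}\big).$$
*Here $\beta_S=K^{-1}\sum_{i\in S}\beta(x_{i,T})$, and $\bar v_I$ is the mean of $v_t$ over $I$.*

*Proof.* See Appendices A.3.4 and A.3.6.

**Remark 1 (The root-$T$ term).** Suppose the first loading is identically one and the factor shocks are unobserved. The constant $-\eta/\sqrt T$ belongs to $\mathcal H$. Adding it to $g_0$ is the same as shifting every $v_{t,1}$ by that amount, which moves the law of the data by at most $\eta/2$ in total variation. Hence, with $P_0$-probability at least $1-\alpha-\eta-o(1)$, every honest lower endpoint lies at least $\eta/\sqrt T$ below its target. This holds for every $K$ and supplies the terms $T^{-1/2}$ in the table.

**Remark 2 (Relation to LMNS).** We do not claim to contradict their theorems. Those are stated for one portfolio, without uniformity, and under an approximate closure condition on the network class (their Assumption 2(ii)). Theorem 3 shows that correct specification, bounded entropy and their growth condition do not suffice for a uniform version.

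## 3 Applications

### 3.1 Portfolio Selection under Uncertainty Aversion

The investor of Garlappi, Uppal and Wang (2007) solves
$$\max_w\ \min_{\mu^*\in\mathcal C}\ w'\mu^*-\tfrac12w'\Sigma w,$$
where $\mathcal C$ is a confidence set and $\Sigma$ is the covariance matrix times risk aversion. LMNS show that a box $\mathcal C$ turns this into a Lasso problem.

By Theorem 1, an honest box discounts all but a small fraction of the stocks by order $r$. A fully invested long-only portfolio of those stocks receives the same discount, however many it holds.

Under Assumptions 1–3, the proof of (2.1) gives the valid set
$$\mathcal C=\{\widehat\mu+e+\tilde e:\ \|e\|_\infty\le CT^{-1/2},\ \|\tilde e\|_2\le Cr\}.$$
With this set the investor solves
$$\max_w\ w'\widehat\mu-\tfrac12w'\Sigma w-CT^{-1/2}\|w\|_1-Cr\|w\|_2 .$$
The $\ell_1$ term prices uncertainty about factor premia. The $\ell_2$ term prices uncertainty about the network, and it can be diversified away. For equal weights it is the larger term until the portfolio holds about $p\log T$ stocks. By Theorem 2 and Remark 1, the resulting worst-case discount has the best possible order at every portfolio size. This gives a frequentist reason to combine the two kinds of shrinkage, as Kozak, Nagel and Santosh (2020) do.

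### 3.2 Asset Selection

Under Assumptions 1–3 and the conditions of Theorem 3(i), sorted portfolios have a threshold at $K\asymp\sqrt{p\log T}$. Far below it, no honest interval has root-$T$ width. Far above it,
$$\sqrt T(\widetilde z-z)=\beta_S'\sqrt T\,\bar v_{I_1\cup I_2}+o_P(1),$$
so the error is again asymptotically normal given the characteristics and is driven by the factor shocks alone.

A manager may instead choose $K$ stocks by an unrestricted data-dependent rule, such as ranking the forecasts. A root-$T$ guarantee that covers all such rules at once requires $K\gtrsim p\log T$, and (2.1) provides one in that range.

## 4 Conclusion

In a Gaussian factor panel, pooling removes the size of the network from the uncertainty about any one stock. It does not remove it from simultaneous statements or from concentrated sorts. We have found the exact order of the remaining cost in three problems.

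The bounds are asymptotic, and their constants are not calibrated to data. The upper bounds concern exact least squares over a finite grid of networks, so they do not address gradient training. We also leave open the cost of false discovery rate control, which is a weaker requirement than simultaneous coverage.

## A Technical Appendix

Write $n=NT$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. A generic $x$ has law $\mathcal N(0,I_d)$, and $\|f\|^2=\mathbb Ef(x)^2$. Inequalities are asserted for large $T$, and $C$ may change between lines.

### A.1 Assumptions

**Assumption 1.** The processes $(x_{i,t})_{0\le t\le T}$ are independent across $i$ and centered Gaussian, with $\operatorname{Cov}(x_{i,t},x_{i,s})=\rho^{|t-s|}I_d$. The $v_t$ are i.i.d. $\mathcal N(0,I_Q)$ and the $u_{i,t}$ are i.i.d. $\mathcal N(0,1)$. The three arrays are independent. Both $\rho\in[0,1)$ and $Q$ are fixed.

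**Assumption 2.** For a fixed $a\in(0,1/4)$, as $T\to\infty$,
$$T\le N\le T^{1/a},\qquad m\to\infty,\qquad d\ge\log^4T,\qquad p=md\le T^{1-a}.$$

**Assumption 3.** The function $g$ and the coordinates of $\beta$ belong to a known class $\mathcal G$ of functions bounded by a constant $B$. The class has a $1/n$-net in $\|\cdot\|$ with at most $T^{Bp}$ elements.

Rounding the parameters verifies Assumption 3 for clipped ReLU networks of fixed depth with $O(p)$ polynomially bounded parameters.

Under Assumption 3, the class $\{f_0+\sum_{q\le Q}a_qf_q: f_0,\dots,f_Q\in\mathcal G,\ |a_q|\le1\}$ has a $C/n$-net $\mathcal G^+$ with $\log|\mathcal G^+|\le Cp\log T$. For a set $I$ of dates, define
$$\widehat g_I\in\arg\min_{f\in\mathcal G^+}\sum_{i\le N}\sum_{t\in I}\big(y_{i,t}-f(x_{i,t-1})\big)^2,\qquad \widehat g=\widehat g_{\{1,\dots,T-\ell\}}.$$

Put $\kappa=(1+\rho)/(1-\rho)$. Serial dependence is handled by three facts.

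**(G1)** Suppose standard normal vectors $X_j$ are jointly Gaussian with joint covariance at most $\kappa I$. Then, for measurable $F_j\ge0$,
$$\mathbb E\prod_jF_j(X_j)\le\prod_j\big(\mathbb EF_j(X_j)^\kappa\big)^{1/\kappa}.$$
This is part of Theorem 1 in Chen, Dafnis and Paouris (2015). It applies to the $x_{i,t}$ because the row sums of $(\rho^{|t-s|})$ are at most $\kappa$.

**(G2)** We have $\operatorname{Var}\sum_{i,t}F_{i,t}(x_{i,t})\le\kappa\sum_{i,t}\operatorname{Var}F_{i,t}(x)$. Indeed, by Gebelein's inequality, functions of $x_{i,t}$ and $x_{i,s}$ have correlation at most $\rho^{|t-s|}$ in absolute value.

**(G3)** A bounded number of time blocks, at least $\ell$ dates apart, may be treated as independent at a cost of $o(1)$ in total variation. By the Markov property, the mutual information across a gap is at most $-\frac{Nd}2\log(1-\rho^{2\ell})\to0$. Pinsker's inequality then applies.

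### A.2 The Construction

**Reduction.** For parts (i) of the theorems we may take $g_0=0$ and $\beta=0$. Given data from that model, simulate $v_t$ and add $g_0(x_{i,t-1})+\beta(x_{i,t-1})'v_t$ to the returns. Run the original procedure, and subtract the baseline value from each endpoint. This also covers procedures that observe $v_t$. We regard any random seed as part of the data.

**The profile.** Let $L=\lceil10(4+1/a)/a\rceil$ and
$$\psi(u)=2^{-L}\sum_{l=0}^L(-1)^l\binom Ll\big(1-|u-2l|\big)_+ .$$
The function $\psi$ is supported on $[-1,2L+1]$ and satisfies $|\psi|\le1$. It is at least $c_L:=2^{-L-1}$ on $[-\frac12,\frac12]$. It is a combination of $2L+3$ ReLUs with coefficients in $[-2,2]$. Since it is an $L$-th difference,
$$\int u^j\psi(u)\,du=0\qquad(0\le j<L).\tag{A.1}$$

**Slabs.** Write $x=(s,\xi)\in\mathbb R\times\mathbb R^{d-1}$. A random direction is $\theta=(\sqrt{1-\epsilon^2},\,\epsilon\omega)$, with $\omega$ uniform on the unit sphere of $\mathbb R^{d-1}$. Define
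$$b_\theta(x)=\psi\Big(\frac{\theta'x-\tau}{\delta}\Big),\qquad A_\theta=\{x:-\delta\le\theta'x-\tau\le(2L+1)\delta\}.$$
We call $A_\theta$ the *slab* and $\{|\theta'x-\tau|\le\delta/2\}$ its *core*.

Let $M=\lfloor m/(2L+3)\rfloor$. Draw $\Theta=(\theta_1,\dots,\theta_M)$ i.i.d. and independently of the panel. The perturbation is
$$f=\sum_{j=1}^Mh_jb_{\theta_j},\qquad|h_j|\le h:=c_0r/\sqrt k,$$
where $c_0\le1$ is fixed in Lemma 2. We use two choices of the parameters $(k,\epsilon,\delta,\tau)$.

- **Design I** (Theorems 1 and 2). Here $1\le k=O(p\log T)$, $\epsilon=1$ and $\delta=T^{-a/4}$. The level $\tau>0$ solves $\phi(\tau)=k/(NM\delta)$. The right side lies between $T^{-1-1/a}$ and $CT^{-3a/4}\log T$, so a solution exists.
- **Design II** (Theorem 3, under its extra conditions). Here $k\ge1$ is constant, $\tau$ solves $N\phi(\tau)=\tau$, $\epsilon=1/\tau$ and $\delta=k/(M\tau)$.

Put $\nu=\delta\phi(\tau)$. In both designs $\tau\to\infty$, $\tau^2\le(4/a)\log T$ and $\delta\le T^{-a/4}$. A core therefore has Gaussian probability $(1+o(1))\nu$, and a slab has probability $(2L+2+o(1))\nu$. Moreover,
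$$NM\nu=k,\qquad nh^2\nu=c_0^2\,(m/M)\,d\log T.\tag{A.2}$$

The network $f$ has at most $m$ neurons, unit inner weights and thresholds below $\log T$. Its outer weights are at most $2h/\delta$ in absolute value. In Design I this is at most $2rT^{a/4}\to0$. In Design II we have $m\le\sqrt p$, so it is at most $Crm\tau\le Cp\log T/\sqrt T\to0$. Hence the clipped version of $f$ belongs to $\mathcal H$.

### A.3 Proofs

#### A.3.1 Two Lemmas

Let $\Omega$ be the event that
$$\Big|\frac{\|\xi_{i,t}\|_2^2}{d-1}-1\Big|\le C\sqrt{\frac{\log T}d},\qquad\frac{|\xi_{i,T}'\xi_{i',T}|}{d-1}\le C\sqrt{\frac{\log T}d}$$
for all $i$, all $t$ and all $i'\ne i$. For large $C$, Bernstein's inequality and a union bound give $P(\Omega)\to1$.

Call stock $i$ *hit* if $x_{i,T}$ lies in the core of one slab and in no other slab. Let $Z_J$ be the number of hit stocks in $J$.

**Lemma 1.** *The following hold uniformly over characteristics in $\Omega$, with probability taken over the directions.*

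*(a) The densities of $\omega'\xi_{i,t}$ and of $(\omega'\xi_{i,T},\omega'\xi_{i',T})$, $i\neq i'$, equal $1+o(1)$ times the standard normal densities at points of norm $O(\sqrt{\log T})$.*

*(b) With probability $1-o(1)$, clipping does not change $f$ at any $x_{i,t}$.*

*(c) In Design I, let $J$ be nonempty and $\lambda=k|J|/N$. Then $P(Z_J<\lambda/2)\le50/\lambda+o(1)$, uniformly in $J$.*

*Proof.* (a) For $j\in\{1,2\}$, the first $j$ coordinates of $\sqrt{d-1}\,\omega$ have density
$$(1+o(1))(2\pi)^{-j/2}\Big(1-\frac{\|y\|_2^2}{d-1}\Big)^{(d-3-j)/2}.$$
For $\|y\|_2^2=O(\log T)$, this is $1+o(1)$ times the normal density. By rotation invariance, the vectors in (a) are distributed as linear images of these coordinates. On $\Omega$ the linear map can be taken within $O(\log^{-3/2}T)$ of the identity. It therefore changes the log density by $O(\log^{-1/2}T)$.

(b) In Design II, $|f|\le mr\to0$. In Design I, part (a) shows that the number of slabs containing a given $x_{i,t}$ is binomial with mean at most $CM\nu=Ck/N\to0$. For $|f(x_{i,t})|>1$, this number must exceed $1/h\ge T^{a/4}$. That has probability at most $1/\lceil T^{a/4}\rceil!$, so a union bound suffices.

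(c) Let $Y$ count the pairs $(i,j)$ with $i\in J$ and $x_{i,T}$ in core $j$. By (a) and the independence of the directions,
$$\mathbb EY=(1+o(1))\lambda,\qquad\operatorname{Var}Y\le2M\big(|J|\nu+|J|^2\nu^2\big)=2\lambda+2\lambda^2/M.$$
Chebyshev's inequality gives $P(Y<3\lambda/4)\le50/\lambda+50/M$.

Let $Y'$ count the triples $(i,j,j')$ for which $(i,j)$ is counted in $Y$ and $x_{i,T}$ also lies in slab $j'\ne j$. Then $\mathbb EY'\le C\lambda M\nu=o(\lambda)$. Since $Z_J\ge Y-Y'$, Markov's inequality completes the proof. ∎

The next lemma is the main step. It shows that $f$ is undetectable even after some information about each direction is disclosed. Put $\gamma_0=a^2/4$ and $c_1=\gamma_0^2/16$.

**Lemma 2.** *There is $c_0>0$, depending only on $a$ and $\rho$, for which the following holds in both designs. Fix $I\subset\{1,\dots,T\}$, amplitudes $|h_j|\le h$, and sets $E_j$ of directions with $P(\theta\in E_j)\ge e^{-c_1d}$. Draw each $\theta_j$ from the law of $\theta$ given $E_j$, independently of each other and of the panel. Then the joint law of the characteristics and*
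$$\big(f(x_{i,t-1})+u_{i,t}\big)_{i\le N,\ t\in I}$$
*is within $o(1)$ in total variation of its law for $f=0$. The bound is uniform in $I$, $(h_j)$ and $(E_j)$.*

*Proof.* Let $\chi_j^2$ be the chi-square divergence from the null law when only the $j$-th term of $f$ is present. Adding the first $j-1$ terms to the returns is a randomized transformation of the data, so it cannot increase total variation. By the triangle inequality, the distance in the lemma is at most $\frac12\sum_j\chi_j$. It suffices to prove that $\chi_j^2=o(m^{-2})$ uniformly.

For two directions $\theta,\tilde\theta$, the null expectation of the product of their likelihood ratios is
$$\Lambda=\mathbb E\exp\Big(h_j^2\sum_{i,\,t\in I}b_\theta(x_{i,t-1})\,b_{\tilde\theta}(x_{i,t-1})\Big).$$
Thus $1+\chi_j^2$ is the mean of $\Lambda$ over independent $\theta,\tilde\theta$, each conditioned on $E_j$. Apply (G1), and then $e^y\le1+y+y^2$ for $|y|\le1$. This gives
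$$\log\Lambda\le nh^2\,\big|\mathbb E\,b_\theta(x)b_{\tilde\theta}(x)\big|+\kappa nh^4\,P(x\in A_\theta\cap A_{\tilde\theta}).\tag{A.3}$$

Let $\gamma=\omega'\tilde\omega$. Then $\theta'\tilde\theta=1-\epsilon^2(1-\gamma)\ge\gamma$. Given $\tilde\theta'x$, the variable $\theta'x$ is therefore normal with variance
$$\sigma^2=1-(\theta'\tilde\theta)^2\ge\epsilon^2(1-\gamma^2).$$
Before conditioning on $E_j$, the variable $1-\gamma^2$ has the Beta$(\frac{d-2}2,\frac12)$ law. This law stochastically dominates Beta$(\frac{d-2}2,1)$, so
$$P(1-\gamma^2\le y)\le y^{(d-2)/2}.\tag{A.4}$$

*The first term of (A.3).* The $L$-th derivative of a normal density with variance $\sigma^2$ is bounded by $C\sigma^{-L-1}$. By Taylor's theorem and (A.1),
$$\big|\mathbb E[b_\theta(x)\mid\tilde\theta'x]\big|\le C(\delta/\sigma)^{L+1}.$$
If $1-\gamma^2\ge T^{-a/4}$, then $\delta/\sigma\le\tau T^{-a/8}\le T^{-a/10}$. By the choice of $L$, the first term is then $O(T^{-3})=o(m^{-2})$.

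*The second term of (A.3), for $|\gamma|\le\gamma_0$.* In Design I, the joint density of $(\theta'x,\tilde\theta'x)$ is at most $Ce^{-(1-\gamma_0)\tau^2}$ on the intersection of the slabs. The intersection thus has probability at most $C\nu^2e^{\gamma_0\tau^2}\le C\nu^2T^a$. By (A.2), $m^2$ times the second term is at most
$$C(T/N)\,r^4T^a\le CT^{-a}\log^2T\to0.$$
In Design II, the intersection has probability at most $C\nu\delta/\sigma\le C\nu\delta\tau=Ck^2/(NM^2)$. So $m^2$ times the second term is at most
$$CTr^4=Cp^2\log^2T/T\to0.$$

We now divide the pairs of directions into three groups.

1. If $|\gamma|\le\gamma_0$, the bounds above give $\Lambda\le1+o(m^{-2})$.
2. Suppose $|\gamma|>\gamma_0$ and $1-\gamma^2\ge T^{-a/4}$. By (A.2), $\log\Lambda\le o(1)+Ch^2d\log T=o(d)$. By (A.4), this group has unconditional probability at most $e^{-\gamma_0^2d/3}$.
3. Suppose $1-\gamma^2<T^{-a/4}$. Then $\log\Lambda\le Cnh^2\nu\le Cc_0^2d\log T$, with $C$ depending only on $a$ and $\rho$. This group has unconditional probability at most $T^{-a(d-2)/8}$. Choose $c_0$ so that $Cc_0^2\le a/32$.

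The last two groups contribute at most $e^{-\gamma_0^2d/4}$ to the unconditional mean of $\Lambda$. Conditioning both directions on $E_j$ multiplies this by at most $e^{2c_1d}$. Hence
$$\chi_j^2\le o(m^{-2})+e^{-\gamma_0^2d/8}=o(m^{-2}),$$
because $d\ge\log^4T$ and $m\le T$. ∎

Below, $\overline P$ is the joint law of $f$ and the data when $g=f$. By Lemma 1(b), clipping changes the data or the targets with probability $o(1)$. An honest procedure therefore covers with $\overline P$-probability at least $1-\alpha-o(1)$. Under $P_0$, we draw $\Theta$ independently of the data.

#### A.3.2 Proof of Theorem 1(i) and Corollary 1

Use Design I with $k=50N/(\eta R)$ and all $h_j=-h$. A hit stock has $f(x_{i,T})\le-c_Lh$. Define the data-dependent set
$$J=\{i:\underline\mu_i>-c_Lh\}.$$
Under $\overline P$, a hit stock in $J$ is a failure of coverage. Under $P_0$, we may condition on the data and apply Lemma 1(c), with $\lambda\ge50/\eta$ whenever $|J|\ge R$. Thus
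$$\overline P(Z_J\ge1)\le\alpha+o(1),\qquad P_0(Z_J\ge1)\ge P_0(|J|\ge R)-\eta-o(1).\tag{A.5}$$

Let $X_T=(x_{i,T})_{i\le N}$. Let the *pattern* $\Pi_j$ record, for each $i$, whether $x_{i,T}$ lies in the core of slab $j$, in the rest of that slab, or outside it. The count $Z_J$ is a function of the data and $\Pi=(\Pi_j)_j$. We claim that the joint law of the data and $\Pi$ differs by $o(1)$ in total variation between $\overline P$ and $P_0$.

*Step 1: remove the last dates.* Switch off $f$ in the returns dated after $T-\ell$. Given the characteristics and $\Theta$, the Kullback–Leibler cost is
$$\tfrac12\sum_{i,\,t>T-\ell}f(x_{i,t-1})^2 .$$
On $\Omega$, the binomial bound in the proof of Lemma 1(b) shows that its mean over $\Theta$ is at most $CN\ell h^2k/N\le C\ell r^2\to0$. By Pinsker's inequality, the change costs $o(1)$ in total variation.

After this change, the characteristics at dates $T-\ell,\dots,T-1$ and the last $\ell$ returns are generated from the other characteristics by the same kernel under both laws. This kernel does not involve $\Theta$ or the early returns, so these variables may be dropped. By (G3), we may then take $X_T$ to be independent of the early characteristics.

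*Step 2: the patterns disclose little.* Given $(X_T,\Pi)$, the directions are independent. Direction $j$ is conditioned on the set $E_j$ of directions that produce the pattern $\Pi_j$.

Unconditionally, the number of date-$T$ stocks in slab $j$ is binomial with mean at most $Ck/M\le Cd/\log^2T$. This is where the lower bound on $R$ is used. Put $q=\lceil d/\log^{3/2}T\rceil$. The number is at least $q$ with probability at most
$$\big(C/\sqrt{\log T}\big)^q=o(1/M).$$
There are at most $(2N+1)^q=e^{o(d)}$ patterns with fewer than $q$ stocks in the slab. Given $X_T$, those among them with probability below $e^{-c_1d}$ have total probability at most $e^{o(d)-c_1d}=o(1/M)$. So, with probability $1-o(1)$, every $E_j$ has probability at least $e^{-c_1d}$.

*Step 3: apply Lemma 2.* The pair $(X_T,\Pi)$ has the same law in both experiments. Conditionally on it, Lemma 2 with $I=\{1,\dots,T-\ell\}$ proves the claim.

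Together with (A.5), the claim gives $P_0(|J|\ge R)\le\alpha+\eta+o(1)$. This is Theorem 1(i), with $c=c_Lc_0\sqrt{\eta/50}$. ∎

*Corollary 1(i).* If the conclusion failed, the bounds would be honest along a subsequence at some level $1-\alpha>0$. Theorem 1(i), with $R=N$ and $\eta<1-\alpha$, would then contradict the hypothesis.

*Corollary 1(ii).* Decrease $a$ so that $a<\varepsilon$. Put
$$d_0=\lceil\log^4T\rceil,\qquad m'=\min\{m,\lfloor T^{1-a}/d_0\rfloor\},\qquad d'=\min\{d,\lfloor T^{1-a}/m'\rfloor\}.$$
The pair $(m',d')$ satisfies Assumption 2, and $m'd'\ge T^{1-a}/2$. Restrict attention to networks with $m'$ neurons that use the first $d'$ characteristics. The other characteristics can be simulated, as in the reduction of Appendix A.2. The corresponding value of $r$ is at least $T^{-a/2}$. Now apply Theorem 1(i) with $R=\lfloor\varepsilon N\rfloor$. ∎

#### A.3.3 Proof of Theorem 2(i)

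Use Design I with $k=50K/\eta$ and all $h_j=-h$. By Lemma 1(c), at least $K$ stocks are hit with probability at least $1-\eta-o(1)$. Any set $S$ of $K$ hit stocks has $\mu_S\le-c_Lh$. Honesty therefore gives
$$\overline P\Big(\min_{|S|=K}\underline\mu_S\le-c_Lh\Big)\ge1-\alpha-\eta-o(1).$$
This event depends only on the data. Lemma 2, without conditioning, transfers the bound to $P_0$. Under $P_0$ every $\mu_S$ is zero, and $c_Lh=c\,r/\sqrt K$. ∎

#### A.3.4 Proof of Theorem 3(i)

Use Design II, with amplitudes $h_j$ drawn independently and uniformly from $[-h,h]$. Let $(s_{\max},\xi_{\max})$ be the date-$T$ characteristics of the top-ranked stock. This stock belongs to $S$ for every $K$. It lies in core $j$ exactly when
$$|\omega_j'\xi_{\max}-\zeta|\le\frac k{2M},\qquad\zeta:=\tau\big(\tau-\sqrt{1-\tau^{-2}}\,s_{\max}\big).$$

By Mills' ratio, $N\{1-\Phi(\tau+y/\tau)\}\to e^{-y}$ for each fixed $y$. Thus $\tau(s_{\max}-\tau)=O_P(1)$, and hence $\zeta=O_P(1)$. Choose $\zeta_0$ such that $P(|\zeta|>\zeta_0)\le\eta/4$ for large $T$. This choice does not depend on $k$.

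On $\Omega\cap\{|\zeta|\le\zeta_0\}$, Lemma 1(a) shows that the top stock misses every core with probability at most $\exp\{-k\phi(\zeta_0+1)/2\}$. Fix $k$ so that this is at most $\eta/4$. The probability that some slab contains two date-$T$ stocks is at most $CM(N\nu)^2=Ck^2/M\to0$.

Put $V_j=\sum_{i\in S}b_{\theta_j}(x_{i,T})$. We have shown that some $V_j$ is at least $c_L$, with probability at least $1-\eta/2-o(1)$. On that event, condition on the characteristics, the directions and all amplitudes except this $h_j$. Since $h_j$ is uniform, the conditional probability that
$$K|z|=\Big|\sum_{j'}h_{j'}V_{j'}\Big|\le\frac{\eta c_Lh}2$$
is at most $\eta/2$.

Set $c=\eta c_Lc_0/(2\sqrt k)$. Then $|z|\ge cr/K$ with $\overline P$-probability at least $1-\eta-o(1)$. By honesty,
$$\overline P\big(\max\{-\underline z,\overline z\}\ge cr/K\big)\ge1-\alpha-\eta-o(1).$$
Lemma 2, averaged over the amplitudes, transfers this bound to $P_0$, under which $z=0$. ∎

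#### A.3.5 Proof of Proposition 1 and Theorems 1(ii) and 2(ii)

Let $|I|\ge T/3$ and $\bar g=g+\beta'\bar v_I$. We first show that, with probability $1-o(1)$,
$$\|\widehat g_I-\bar g\|^2\le Cr^2/N.\tag{A.6}$$

For $f\in\mathcal G^+$, put $\Delta=f-\bar g$. The excess squared loss of $f$ over $\bar g$ at observation $(i,t)$ is
$$\Gamma_{i,t}(f)=\Delta^2-2\Delta\{\beta'(v_t-\bar v_I)+u_{i,t}\},$$
with all functions evaluated at $x_{i,t-1}$. Let $\Gamma(f)$ be its sum over $i\le N$ and $t\in I$.

Condition on the factor shocks. With probability $1-o(1)$, we have $\|\bar v_I\|_2\le1$, and the average of $e^{C\|v_t\|_2}$ over $I$ is bounded. On this event,
$$\mathbb E\Gamma(f)=N|I|\,\|\Delta\|^2,\qquad|\Gamma_{i,t}|\le C|\Delta|\,(1+\|v_t\|_2+|u_{i,t}|).$$
Since $\Delta$ is bounded, it follows that $\sum_{i,t}\mathbb E\,\Gamma_{i,t}^2e^{|\Gamma_{i,t}|}\le CN|I|\,\|\Delta\|^2$.

Let $0<\lambda\le1/\kappa$. Integrate out the $u_{i,t}$, and apply (G1) and Jensen's inequality. Using $e^y\le1+y+y^2e^{|y|}$, we obtain
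$$\log\mathbb Ee^{-\lambda\Gamma(f)}\le\frac1\kappa\sum_{i,t}\log\mathbb Ee^{-\kappa\lambda\Gamma_{i,t}}\le(-\lambda+C\lambda^2)\,N|I|\,\|\Delta\|^2.$$
Take $\lambda$ to be a small constant. Markov's inequality and a union bound show that, with probability at least $1-1/T$,
$$\tfrac12N|I|\,\|f-\bar g\|^2\le\Gamma(f)+Cp\log T\qquad\text{for all }f\in\mathcal G^+.$$
Some $f^*\in\mathcal G^+$ is within $C/n$ of $\bar g$, so $\mathbb E|\Gamma(f^*)|\le C$. Since $\Gamma(\widehat g_I)\le\Gamma(f^*)$, this proves (A.6).

Now take $I=\{1,\dots,T-\ell\}$ and $\Delta_i=(\widehat g-\bar g)(x_{i,T})$. By (G3), $X_T$ may be treated as independent of $\widehat g-\bar g$. Then (A.6) and the conditional Markov inequality give Proposition 1.

Finally, $\max_i|\beta(x_{i,T})'\bar v|=O_P(T^{-1/2})$. Theorem 1(ii) follows from $\max_{i\in J}\Delta_i^2\le\sum_{i\in J}\Delta_i^2$. Taking $J$ to be all stocks gives the confidence set of Section 3.1, and Hölder's inequality gives (2.1). ∎

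#### A.3.6 Proof of Theorem 3(ii)

By (G3), we may treat the two blocks and $X_T$ as independent. Put $\pi=1-\Phi(s_*)$ and $W(x)=\mathbf 1\{s>s_*\}/\pi$. The variable $\pi$ has the Beta$(K+1,N-K)$ law, so $\mathbb E[1/\pi]=N/K$. Given $s_*$, the characteristics of the stocks in $S$, listed in random order, are i.i.d. with density $W$ relative to $\mathcal N(0,I_d)$.

Let $D=\widehat g_{I_1}-g$. Put $\bar D=\mathbb E_x[WD]$ and $\bar\beta=\mathbb E_x[W\beta]$. Write $\mathbb P_2$ for the average over $i\le N$ and $t\in I_2$. The result $\widetilde z_1$ of Steps 2 and 3 satisfies
$$\widetilde z_1-z=\Big\{\frac1K\sum_{i\in S}D(x_{i,T})-\bar D\Big\}+\frac{\mathbb P_2\big[W(\bar D-D+\beta'v+u)\big]}{\mathbb P_2W}$$
whenever the denominator is positive.

Condition on $s_*$, $\widehat g_{I_1}$ and the factor shocks. The first term has mean zero. By (A.6), its variance is at most
$$\frac{\mathbb E_x[WD^2]}K\le\frac{2\|\widehat g_{I_1}-g-\beta'\bar v_{I_1}\|^2}{K\pi}+\frac{C\|\bar v_{I_1}\|_2^2}K=O_P\Big(\frac{r^2}{K^2}+\frac1{KT}\Big).$$

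In the second term, the numerator has mean $\bar\beta'\bar v_{I_2}$ and the denominator has mean one. The functions $D$ and $\beta$ are bounded, and $\mathbb E_xW^2=1/\pi$. By (G2), both variances are $O_P(1/(n\pi))=O_P(1/(KT))$. Also $\bar\beta=\beta_S+O_P(K^{-1/2})$. Therefore
$$\widetilde z_1-z=\beta_S'\bar v_{I_2}+O_P\big(r/K+(KT)^{-1/2}\big).$$
The same argument applies with the blocks exchanged. Averaging the two expansions completes the proof. ∎
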